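# Large-scale Bundle Size Pricing with Private Budgets: The Exact Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm with many items can extract almost all of the surplus through bundle size pricing (BSP), even when it does not observe its customers' budgets. We ask how much the privacy of budgets costs, and whether another mechanism would make it cost less. There are $N$ items with a common marginal cost $c>0$. Valuations are additive and i.i.d., and their distribution $F$ has finite variance and a continuous positive density on an open interval containing $c$. Budgets are proportional to $N$ and independent of valuations. If $\int\sqrt{F(1-F)}<\infty$, or if budgets are bounded away from zero, the best BSP policy and the best of all mechanisms both fall short of perfect price discrimination by $(\Gamma+o(1))\sqrt{N\log N}$. The constant $\Gamma$ is a weighted average of lengths along a curve in $L^2$. A known budget gives a chord of the curve, which is a standard deviation. Budgets with full support give an arc, which is a tail of the integral above. In the full-support case, no mechanism attains the rate $\sqrt{N\log N}$ if the integral diverges. If it converges, one explicit pricing curve attains the optimal constant for all such budget distributions, and we also find the constant when only a fraction $N^{-\gamma}$ of customers have budgets.

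## 1. Introduction

Pick-your-own channel packs and attraction passes charge for the number of items selected and leave the selection to the customer. This practice is known as bundle size pricing (BSP). One reason to post several sizes is that customers differ in what they can spend. A small package, however, is also available to customers who could afford a large one, and the firm must give up some profit to keep them from trading down.

Abdallah, Asadpour and Reed (2017), henceforth AAR, show that this concession is negligible to first order. With $N$ items and private budgets, a suitably discounted pricing curve comes within $o(N)$ of perfect price discrimination. Their result allows a discount of any strictly increasing shape, and of any order strictly between $\sqrt N$ and $N$. It therefore does not say which curve to post, what the hidden budgets cost, or whether mixed bundling or lotteries would reduce that cost. AAR obtain an exact rate, $\sigma\sqrt{N\log N}$ with $\sigma$ the standard deviation of a valuation, for a pure bundle with zero costs and no budgets.

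We answer these questions for identical positive marginal costs, i.i.d. valuations satisfying Assumption 1 below, and budgets independent of valuations.

Our first contribution is the exact rate (Theorem 1). It holds for every budget distribution if
$$\int_0^\infty\sqrt{F(x)(1-F(x))}\,dx<\infty, \tag{1}$$
and without (1) if budgets are bounded away from zero. BSP attains it, and no mechanism does better to this order. The constant has a geometric description. A budget determines a cutoff $\tau$ above which items should be sold, and the centered variables $(X-\tau)^+$ trace a curve in $L^2$. A customer's information rent is $\sqrt{N\log N}$ times the length of the polygon inscribed in this curve at the cutoffs of the budgets up to his own.

Condition (1) appears in AAR as a technical device for replacing an expectation by its limit. It turns out to say that the curve has finite length. When budgets have full support, it is necessary and sufficient for a loss of order $\sqrt{N\log N}$.

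Our second contribution concerns the design of the menu under (1). We give a pricing curve that charges for the $n$th item a lower confidence bound on the $n$th highest valuation. It requires no knowledge of the budget distribution and attains the optimal constant for every distribution with full support (Theorem 2). For budgets with a continuous positive density, we determine how many sizes are needed (Proposition 1). Finally, we find the constant when only a fraction $N^{-\gamma}$ of customers have budgets, drawn with full support. These customers raise the constant exactly when $\gamma<1/2$ (Theorem 3).

## 2. Related Literature

The analysis of bundling with many items goes back to Bakos and Brynjolfsson (1999) and Armstrong (1999). Ma and Simchi-Levi (2015) give a relative loss of $O(N^{-1/3})$ for bundling with disposal under moment bounds. BSP was studied by Hitt and Chen (2005) and Chu et al. (2011), and Chen (2026) gives conditions for its exact optimality without budgets. Our model is that of Section 5.2 of AAR, with a prior over budgets.

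The closest result on rates is that of Frick et al. (2026). For a fixed set of goods and a seller with increasingly precise information, they show that pure bundling approaches the first best at the same rate as the optimal mechanism. Their buyer has no budget. The case of Theorem 1 without budgets is a many-item analogue of their result and an extension of AAR's Theorem 6. What we add is the effect of private budgets, under which a single bundle need not be optimal even to first order.

Che and Gale (2000) and Devanur and Weinberg (2017) characterize optimal mechanisms for one item and a private budget. For many items, Cheng et al. (2018) show that the better of separate sales and pure bundling is a constant-factor approximation when the budget is public, or is independent of valuations with a monotone hazard rate. We know of no earlier sharp rate with private budgets.

Several of our tools are classical. Adding incentive constraints along a chain follows Rochet (1987), and the change of measure is the standard one for moderate deviations. Pricing each increment separately is the demand profile approach of R. Wilson (1993), and our marginal prices come from the score interval of E. B. Wilson (1927). The integral (1) also governs the Wasserstein convergence of empirical measures (del Barrio et al. 1999, Bobkov and Ledoux 2019).

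## 3. Bundle Size Pricing with Private Budgets

A risk-neutral firm sells $N$ items, each with marginal cost $c$. All profits are per customer. A customer has additive valuations $X=(X_1,\dots,X_N)$, which are i.i.d. with distribution $F$, and we write $\bar F=1-F$. He can pay at most $Nb$, where $b\in(0,\infty]$ has distribution $G$ and is independent of $X$. Both $X$ and $b$ are private. The following assumption is maintained throughout.

**Assumption 1.** *$F$ has finite variance and is supported on an interval $(\underline x,\bar x)$, on which it has a continuous positive density $f$. Moreover, $0\le\underline x<c<\bar x\le\infty$.*

Let $V(n)$ be the sum of the $n$ highest valuations. A BSP policy posts prices $P(n)$ for some sizes $n$, with $P(0)=0$. The customer maximizes $V(n)-P(n)$ over the sizes he can afford.

A general *mechanism* assigns to each type $(x,b)$ allocation probabilities $q(x,b)\in[0,1]^N$ and an expected payment $p(x,b)\le Nb$, both measurable. The surplus $u(x,b)=q(x,b)\cdot x-p(x,b)$ must be nonnegative and satisfy
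$$u(x,b)\ge q(x',b')\cdot x-p(x',b')\qquad\text{for all }x'\text{ and all }b'\le b. \tag{2}$$
This covers BSP, mixed bundling and menus of lotteries. It also covers a firm that can prevent customers from overstating their budgets.

As in AAR, let $\bar V(t)=\int_0^tF^{-1}(1-s)\,ds$, $t^*=\bar F(c)$ and $b^*=\bar V(t^*)$. For a budget $b$, define $t_b$ by $\bar V(t_b)=\min(b,b^*)$, and set
$$\tau_b=F^{-1}(1-t_b),\qquad\lambda_b=c/\tau_b,\qquad\phi(b)=\bar V(t_b)-ct_b .$$
We call $\tau_b\in[c,\bar x)$ the *cutoff*. Under perfect price discrimination, the customer receives approximately the items he values above $\tau_b$. The *loss* of a mechanism is $N\mathbb E[\phi(b)]$ minus its expected profit.

We measure misallocation by
$$D(x,b)=\sum_{i=1}^N|x_i-\tau_b|\,\big|q_i(x,b)-1\{x_i>\tau_b\}\big|.$$
The next lemma justifies the benchmark and splits the loss into rent, misallocation and unspent budget. Proofs appear in the Appendix.

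**Lemma 1.** *Fix $b$. The profit under perfect price discrimination, $\mathbb E\max_n\{\min(V(n),Nb)-cn\}$, lies between $N\phi(b)-\sqrt{N\mathbb EX_1^2}$ and $N\phi(b)$. For any mechanism, with expectations taken over $X$,*
$$N\phi(b)-\mathbb E\Big[p-c\sum_iq_i\Big]=\lambda_b\,\mathbb E[u]+\lambda_b\,\mathbb E[D]+(1-\lambda_b)\,\mathbb E[Nb-p], \tag{3}$$
*where the last term is zero for $b\ge b^*$.*

Let $\mathrm{Loss}^{\rm BSP}_N$ and $\mathrm{Loss}^{\rm OPT}_N$ be the infimum of the loss over BSP policies and over all mechanisms. We write $a_N=\sqrt{N\log N}$, and we let $r_N(b)=\mathbb E[u(X,b)]/a_N$ be the normalized rent.

## 4. Convergence Rate

### 4.1. General Budget Distributions

For $c\le x\le y\le\bar x$, let
$$d(x,y)=\mathrm{sd}\big[(X_1-x)^+-(X_1-y)^+\big],\qquad\sigma(x)=d(x,\bar x),$$
$$w(x)=\sqrt{F(x)\bar F(x)},\qquad J(x)=\int_x^{\bar x}w(y)\,dy .$$
The curve $x\mapsto(X_1-x)^+-\mathbb E(X_1-x)^+$ in $L^2$ has chords $d(x,y)$ and speed $w$. From the point $x$ to the end of the curve, the chord is $\sigma(x)$ and the arc length is $J(x)$. Condition (1) is equivalent to $J(c)<\infty$.

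Let $S\subset[c,\bar x)$ be the support of $\tau_b$. We call the connected components of $(\min S,\bar x)\setminus S$ its *gaps*. For $\tau\in S$, define
$$L(\tau)=\int_{S\cap[\tau,\bar x)}w(x)\,dx+\sum_{\text{gaps }(x,y),\ x\ge\tau}d(x,y),\qquad\Gamma=\mathbb E\big[\lambda_bL(\tau_b)\big]. \tag{4}$$
Thus $L$ follows the curve on $S$ and takes the chord across each gap.

**Theorem 1.** *For every budget distribution, $\liminf_N\mathrm{Loss}^{\rm OPT}_N/a_N\ge\Gamma$. If (1) holds or $b$ is bounded away from zero, then $\Gamma<\infty$ and*
$$\lim_{N\to\infty}\frac{\mathrm{Loss}^{\rm BSP}_N}{\sqrt{N\log N}}=\lim_{N\to\infty}\frac{\mathrm{Loss}^{\rm OPT}_N}{\sqrt{N\log N}}=\Gamma .$$
*In that case, any sequence of mechanisms with loss $(\Gamma+o(1))a_N$ satisfies $\mathbb E\big[\lambda_b\,|r_N(b)-L(\tau_b)|\big]\to0$.*

To see why lengths appear, consider two budgets with cutoffs $x<y$. The richer customer's gain from trading down fluctuates with standard deviation $d(x,y)\sqrt N$. Trading down costs the firm an amount of order $N$, so it can be tolerated only with probability about $N^{-1/2}$. This requires an additional discount of $\sqrt{\log N}$ standard deviations. Each step down must be deterred separately, so it is the standard deviations that add, rather than the variances.

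The weight $\lambda_b$ reflects how the rent is paid. A customer whose budget binds receives it as extra items, each worth $\tau_b$ to him and costing the firm $c$.

We say that $G$ has *full support* if its support contains $(0,b^*]$. The two extreme cases of (4), $S=\{\tau_b\}$ and $S=[c,\bar x)$, give the following.

**Corollary 1.** *If all customers have the same budget $b$, both losses are $(\lambda_b\sigma(\tau_b)+o(1))a_N$. If $G$ has full support and (1) holds, both are $(\mathbb E[\lambda_bJ(\tau_b)]+o(1))a_N$. If $G$ has full support and (1) fails, $\mathrm{Loss}^{\rm OPT}_N/a_N\to\infty$.*

For example, take exponential valuations with mean one and $c=\log2$. The normalized rent of an unconstrained customer is $\sigma(c)=\sqrt3/2\approx0.87$ when nobody has a budget. It is $J(c)=1/2+\pi/4\approx1.29$ when budgets have full support, however small the fixed share of constrained customers.

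If instead $\bar F(x)\sim(x\log x)^{-2}$, the variance is finite but (1) fails. The privacy of budgets then changes the order of the loss.

### 4.2. A Pricing Curve for Budgets with Full Support

Given $z\ge1$, define
$$m(x)=\Big(N\bar F(x)-z\sqrt N\,w(x)\Big)^+ .$$
This is a lower confidence bound on the number of items valued above $x$. The function $v\mapsto Nv-z\sqrt{Nv(1-v)}$ is convex and vanishes at zero, so $m$ is strictly decreasing wherever it is positive and below $N$.

Let $\bar n=\lfloor m(c)\rfloor$. For $1\le k\le\bar n$, let $\ell_k\ge c$ solve $m(\ell_k)=k$. The *confidence curve* with parameter $z$ is
$$P(n)=\ell_1+\dots+\ell_n\quad\text{for }n\le\bar n,\qquad P(n)=\infty\quad\text{for }n>\bar n .$$
Set $z_N=\sqrt{\log N+6\log\log N}$.

**Theorem 2.** *Suppose (1) holds. The confidence curve with parameter $z_N$ satisfies, uniformly in $n\le\bar n$,*
$$P(n)=N\bar V(n/N)-\Big(J\big(F^{-1}(1-n/N)\big)+o(1)\Big)\sqrt{N\log N}.$$
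*For every $G$, its loss is at most $(\mathbb E[\lambda_bJ(\tau_b)]+o(1))a_N$. In particular, it attains $\Gamma$ for every $G$ with full support.*

AAR's Theorem 4 uses a discount $h(t)g(N)$ and leaves both factors free. Theorem 2 selects $g(N)=\sqrt{N\log N}$ and $h(t)=J(F^{-1}(1-t))$. By the last part of Theorem 1, every mechanism that attains $\Gamma$ must leave the same rents to leading order.

The confidence curve offers of order $N$ sizes. Far fewer are enough.

**Proposition 1.** *Suppose (1) holds and $G$ has a continuous positive density on $(0,b^*)$. BSP policies with at most $\kappa_N$ sizes can attain the loss $(\Gamma+o(1))a_N$ if and only if $\kappa_N/\sqrt{N/\log N}\to\infty$.*

## 5. Bundle Size Pricing with Rare Budgets

The length $L$ depends on $G$ only through the support of the cutoffs. Any fixed share of customers with full-support budgets therefore moves the rent of the others from the chord to the arc. We now let that share vanish, in order to locate the transition.

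**Theorem 3.** *Suppose (1) holds, and fix $\gamma>0$ and a distribution $G$ on $(0,\infty)$ with full support. Let the budget be drawn from $G$ with probability $N^{-\gamma}$ and be infinite otherwise. Then $\mathrm{Loss}^{\rm BSP}_N/a_N$ and $\mathrm{Loss}^{\rm OPT}_N/a_N$ both converge to*
$$\Gamma_\gamma=\max_{c\le x\le\bar x}\Big\{\sqrt{(1-2\gamma)^+}\;J(x)+d(c,x)\Big\}.$$
*Moreover, $\Gamma_\gamma=\sigma(c)$ for $\gamma\ge1/2$, and $\sigma(c)<\Gamma_\gamma<J(c)$ for $\gamma<1/2$.*

The firm can afford more mistakes with rare customers, so it serves them with a confidence curve that has a smaller parameter. It adds one large bundle for everyone else. The discount on that bundle must deter a jump to any point of the curve, which explains the arc followed by a single chord.

## 6. Conclusion

In the setting of Theorem 1, nothing is gained at the scale $\sqrt{N\log N}$ by replacing BSP with a more complicated mechanism. The cost of private budgets at that scale is the difference between a chord and an inscribed polygon.

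Our results are asymptotic, and they rely on identical positive costs and on budgets being independent of valuations. When (1) fails and budgets are not bounded away from zero, we prove only the lower bound. The exact order of the loss in that case remains open.

# APPENDIX

Let $X_{[k]}$ be the $k$th highest valuation, and put
$$K(x)=\#\{i:X_i>x\},\qquad W(x)=\sum_i(X_i-x)^+=\int_x^\infty K,\qquad\xi_n=F^{-1}(1-n/N),$$
with $\xi_0=\bar x$. We write $D_N(b)=\mathbb E[D(X,b)]$, and we often use the identity
$$\mathbb EW(x)+N\bar F(x)\,x=N\bar V(\bar F(x)),\qquad \underline x<x<\bar x. \tag{A1}$$
Throughout, $N$ is sufficiently large.

## A. Proofs of Section 3.

**Proof of Lemma 1.** Write $\tau=\tau_b$ and $\lambda=\lambda_b$. When $\lambda<1$ we have $b=\bar V(t_b)$, so (A1) gives
$$N\phi(b)=\lambda\,\mathbb EW(\tau)+(1-\lambda)Nb,$$
with the last term read as zero if $\lambda=1$. Since $\lambda\tau=c$,
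$$p-c\sum_iq_i=\lambda\Big(\sum_iq_i(X_i-\tau)-u\Big)+(1-\lambda)p=\lambda\big(W(\tau)-D-u\big)+(1-\lambda)p .$$
Taking expectations proves (3).

Similarly, $\min(V(n),Nb)-cn\le\lambda W(\tau)+(1-\lambda)Nb$ for every $n$, which gives the upper bound on the benchmark. For the lower bound, take $n=K(\tau)$. Then $\mathbb En=Nt_b$, and $V(n)=\sum_iX_i1\{X_i>\tau\}$ has mean $N\bar V(t_b)\le Nb$ and variance at most $N\mathbb EX_1^2$. Hence $\mathbb E\min(V(n),Nb)\ge N\bar V(t_b)-\sqrt{N\mathbb EX_1^2}$. □

## B. Proofs of Section 4.

### B.1. Lower bounds on rents

Since $(X_1-x)^+-(X_1-y)^+=\int_x^y1\{X_1>s\}\,ds$, we have
$$d(x,y)^2=\iint_{[x,y]^2}F(\min(s,s'))\,\bar F(\max(s,s'))\,ds\,ds' .$$
Thus $d$ is continuous and increases with the interval $[x,y]$. For $x<y<\bar x$, the same formula gives
$$\sqrt{\frac{F(x)\bar F(y)}{F(y)\bar F(x)}}\int_x^yw\;\le\;d(x,y)\;\le\;\int_x^yw, \tag{B1}$$
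and the upper bound also holds for $y=\bar x$.

**Lemma B1.** *For $\tau\in S$, $L(\tau)$ is the supremum of $\sum_{j=1}^kd(x_j,x_{j-1})$ over chains $\tau=x_k<\dots<x_1<x_0=\bar x$ with $x_1,\dots,x_k\in S$.*

**Proof.** By Minkowski's inequality, each chord is at most the part of (4) between its endpoints. So the supremum is at most $L(\tau)$.

Conversely, fix $\tau'\in S$ with $\tau'\ge\tau$, and fix $\delta>0$. Start at $\tau$. From a point $x<\tau'$, move to the largest point of $S$ in $(x,\min(x+\delta,\tau')]$ if there is one, and to the next point of $S$ otherwise. Two consecutive moves advance by more than $\delta$ unless they reach $\tau'$, so the chain is finite.

Each move either spans exactly one gap or has length at most $\delta$. In the first case its chord equals its part of (4). In the second, (B1) shows that its chord is at least $1-\epsilon_\delta$ times its part of (4), where $\epsilon_\delta\to0$ as $\delta\to0$, uniformly on $[c,\tau']$.

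Append the chord from $\tau'$ to $\bar x$ and let $\delta\to0$. Finally, take $\tau'=\max S$ if this exists, and let $\tau'\uparrow\bar x$ otherwise. □

The next lemma is the main step. It is convenient to add a fictitious budget $b=0$, with $q=p=0$, $D_N(0)=r_N(0)=0$ and $\tau_0=\bar x$.

**Lemma B2.** *Let $0\le b<b'$ and $0<\beta\le1$. Consider mechanisms, along any subsequence of $N$, such that $D_N(b)=o(N)$ and $D_N(b')\le N^{1-\beta/2}\log N$ eventually. Then*
$$r_N(b')\ge r_N(b)+\sqrt\beta\,d(\tau_{b'},\tau_b)-o(1).$$

**Proof.** Write $\tau=\tau_b$ and $\tau'=\tau_{b'}$. Fix a continuous function $s$ with compact support in $(\underline x,\bar x)$ such that $\mathbb Es(X_1)=0$ and $\mathbb Es(X_1)^2<\beta$. Put
$$\theta=a_N/N,\qquad\psi(x)=\mathbb E[s(X_1)1\{X_1\le x\}],\qquad F_\theta=F+\theta\psi,\qquad\tilde X_i=F_\theta^{-1}(F(X_i)).$$
The $\tilde X_i$ are i.i.d. with density $(1+\theta s)f$.

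The function $\psi$ vanishes outside a compact subinterval of $(\underline x,\bar x)$, and $F(X_i)-F(\tilde X_i)=\theta\psi(\tilde X_i)$. The mean value theorem therefore gives, uniformly in $X_i$,
$$X_i-\tilde X_i=\theta\big(\psi(X_i)/f(X_i)+o(1)\big), \tag{B2}$$
and $\psi/f$ is bounded.

*Step 1: two incentive constraints.* Type $(X,b')$ can imitate $(\tilde X,b')$, and type $(\tilde X,b')$ can imitate $(X,b)$. When $b=0$, the second constraint is $u\ge0$. Adding the two gives
$$u(X,b')\ge u(X,b)+\big(q(\tilde X,b')-q(X,b)\big)\cdot(X-\tilde X). \tag{B3}$$

*Step 2: both allocations are close to cutoff rules.* For $b>0$ and $\eta>0$,
$$\frac1N\sum_i\big|q_i(x,b)-1\{x_i>\tau\}\big|\le\min\Big\{1,\frac{D(x,b)}{N\eta}\Big\}+\frac1N\#\{i:|x_i-\tau|\le\eta\}. \tag{B4}$$
Take $x=X$ and expectations, and let $N\to\infty$ and then $\eta\to0$. The expectation of the left side tends to zero. For $b=0$ it is identically zero.

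We need the same conclusion for $(\tilde X,b')$. The likelihood ratio of $\tilde X$ with respect to $X$ is $\Lambda(x)=\prod_i(1+\theta s(x_i))$. Since $N\theta^2=\log N$, the variable $\log\Lambda(\tilde X)$ has mean $(\tfrac12\mathbb Es(X_1)^2+o(1))\log N$ and variance $O(\log N)$. Choose $\rho$ with $\mathbb Es(X_1)^2<\rho<\beta$. By Chebyshev's inequality,
$$\mathbb E\min\Big\{1,\frac{D(\tilde X,b')}{N\eta}\Big\}\le\mathbb P\big(\Lambda(\tilde X)>N^{\rho/2}\big)+N^{\rho/2}\,\frac{D_N(b')}{N\eta}\longrightarrow0 .$$
The density of $\tilde X_i$ is at most $2f$, so (B4), applied with $b'$ and $\tau'$, gives the conclusion.

*Step 3: optimizing the perturbation.* Take expectations in (B3) and divide by $a_N=N\theta$. By (B2) and Step 2,
$$r_N(b')\ge r_N(b)+\int_{\tau'}^{\tau}\psi(x)\,dx-o(1).$$
The integral equals $-\mathbb E[s(X_1)Y]$, where $Y=(X_1-\tau')^+-(X_1-\tau)^+$. Continuous, compactly supported, mean-zero functions are dense among the mean-zero functions in $L^2(F)$. Hence the supremum of the integral over $s$ is $\sqrt\beta\,\mathrm{sd}(Y)=\sqrt\beta\,d(\tau',\tau)$. □

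### B.2. Pricing curves

In this subsection $1\le z\le z_N$. The equation $m(\ell_k)=k$ implies
$$c\le\ell_k\le\xi_k,\qquad0\le\bar F(\ell_k)-k/N\le z/\sqrt N. \tag{B5}$$
We also have $\bar n=Nt^*-O(a_N)$.

**Lemma B3.** *With probability $1-O(e^{-z^2/2}\log^2N)$, we have $K(x)\ge m(x)$ for all $x\in[c,\bar x)$. On this event, $X_{[k]}>\ell_k$ for all $k\le\bar n$.*

**Proof.** Let $\omega=F/\bar F$ and $M(x)=N-K(x)/\bar F(x)$. The process $M$ is a right-continuous martingale in $x$. If $K(x)<m(x)$, then $\omega(x)\le N$ and $M(x)>z\sqrt{N\omega(x)}$.

Since $\omega(c)>0$, we can cover $\{x\ge c:\omega(x)\le N\}$ by $O(\log^2N)$ intervals $[x,y]$ with $\omega(y)\le(1+1/\log N)\,\omega(x)$. The variable $M(y)$ is a sum of $N$ independent centered terms, each at most $1$ and with variance $\omega(y)$.

Put $a=z\sqrt{N\omega(x)}$. Doob's inequality and Bernstein's exponential moment bound (Boucheron et al. 2013, Chapter 2) give
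$$\mathbb P\Big(\sup_{[x,y]}M>a\Big)\le\inf_{\theta>0}e^{-\theta a}\,\mathbb Ee^{\theta M(y)}\le\exp\Big(-\frac{a^2}{2N\omega(y)+2a/3}\Big).$$
The exponent is at most $-\tfrac12z^2(1-O(1/\log N))=-\tfrac12z^2+O(1)$. A union bound proves the first claim. The second follows from $K(\ell_k)\ge m(\ell_k)=k$. □

**Lemma B4.** *For $0\le n'<n\le\bar n$, let $\Delta(n',n)=N\bar V(n/N)-N\bar V(n'/N)-\sum_{n'<k\le n}\ell_k$. Then*
$$0\le\Delta(n',n)\le z\sqrt N\int_{\ell_n}^{\xi_{n'}}w+2\sqrt{N\mathbb EX_1^2}.$$
*If (1) holds, then $\Delta(0,n)=z\sqrt N\,(J(\xi_n)+o(1))+O(\sqrt N)$ uniformly in $n$.*

**Proof.** We have
$$N\bar V(n/N)=\int_0^\infty\min(N\bar F,n),\qquad\sum_{k\le n}\ell_k=\int_0^\infty\min(\lfloor m\rfloor,n).$$
Hence $\Delta(n',n)=\int_0^\infty[\chi(N\bar F)-\chi(\lfloor m\rfloor)]$, where $\chi$ is the projection onto $[n',n]$. The integrand is nonnegative, vanishes outside $[\ell_n,\xi_{n'}]$, and is at most
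$$N\bar F-\lfloor m\rfloor\le z\sqrt N\,w+\min(1,N\bar F).$$
Markov's inequality for $X_1^2$ gives $\int_0^\infty\min(1,N\bar F)\le2\sqrt{N\mathbb EX_1^2}$. This proves the first claim.

Under (1), the map $t\mapsto J(F^{-1}(1-t))$ is uniformly continuous on $[0,t^*]$. So (B5) gives $J(\ell_n)-J(\xi_n)\to0$ uniformly, which yields the upper estimate.

For the lower estimate, when $n'=0$ the integrand is at least $N\bar F-m=z\sqrt N\min(\sqrt N\bar F/z,\,w)$ on $[\xi_n,\bar x)$. The minimum converges to $w$ in $L^1$ by dominated convergence. □

Write $\hat V(n)=V(n)-N\bar V(n/N)$ and $\hat W=W-\mathbb EW$.

**Lemma B5.** *Fix $c\le x<y\le\bar x$ and $\eta>0$.*

*(i) $\hat V(n)\le\hat W(\xi_n)$ for all $n<N$.*

*(ii) With probability $1-O(N^{-2})$, $\hat V(\lfloor N\bar F(x)\rfloor)=\hat W(x)+O(\log N)$, and likewise for $y$.*

*(iii) With probability $1-o(N^{-1/2})$, $\hat W(x)-\hat W(y)\ge-(d(x,y)+\eta)a_N$.*

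**Proof.** (i) For $n=0$ both sides vanish. Otherwise, combine $V(n)\le W(\xi_n)+n\xi_n$ with (A1).

(ii) At the point $\bar x$ both sides vanish. For $x<\bar x$ and $n=\lfloor N\bar F(x)\rfloor$,
$$0\le W(x)+nx-V(n)\le|K(x)-n|\,|X_{[n]}-x| .$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $\mathbb P(\sup|K-N\bar F|>a_N)\le2N^{-2}$. Outside that event the first factor is $O(a_N)$. The second is $O(a_N/N)$, because $f$ is continuous and positive at $x$. Finally, $\mathbb EW(x)+nx=N\bar V(n/N)+O(1)$ by (A1).

(iii) Let $Y=(X_1-x)^+-(X_1-y)^+\ge0$ and $d=d(x,y)>0$. Since $Y-\mathbb EY\ge-\mathbb EY$, Taylor's formula gives
$$\mathbb Ee^{-\theta(Y-\mathbb EY)}\le\exp\big(\tfrac12\theta^2d^2e^{\theta\mathbb EY}\big),\qquad\theta>0.$$
Chernoff's bound with $\theta=(d+\eta)a_N/(Nd^2)$ bounds the failure probability by $N^{-(1+\eta/d)^2/2+o(1)}$. □

We now modify the confidence curve so that it takes chords across gaps. Fix $\eta>0$ and a finite, possibly empty, family of disjoint intervals $I_j=[\alpha_j,\alpha_j']\subset(c,\bar x]$ that do not meet $S$. Assume that $w$ is integrable on $R=[c,\bar x)\setminus\bigcup_jI_j$.

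Withdraw all sizes strictly between $n_j=\lfloor N\bar F(\alpha_j')\rfloor$ and $n_j'=\lfloor N\bar F(\alpha_j)\rfloor$. Price the step from $n_j$ to $n_j'$ at
$$N\bar V(n_j'/N)-N\bar V(n_j/N)-\big(d(\alpha_j,\alpha_j')+\eta\big)a_N .$$
Every other step, from $k-1$ to $k\le\bar n$, keeps the price $\ell_k$. Call the resulting curve $P$. For $x\in R$, set
$$h(x)=\int_{R\cap[x,\bar x)}w+\sum_{j:\,\alpha_j>x}\big(d(\alpha_j,\alpha_j')+\eta\big).$$
Let $n_b$ be the largest offered size affordable with budget $b$, and let $\pi_b=P(n_b)-cn_b$.

**Lemma B6.** *(i) $N\phi(b)-\pi_b=O(a_N)$, uniformly over $b$ with $\tau_b\in R$.*

*(ii) For each such $b$, $N\phi(b)-\pi_b\le(\lambda_bh(\tau_b)+o(1))a_N$.*

*(iii) If $z=z_N$, the loss of $P$ is at most $(\mathbb E[\lambda_bh(\tau_b)]+o(1))a_N$.*

**Proof.** The price of each step covers its cost, because $\ell_k\ge c$ and $\alpha_j>c$. So $P(n)-cn$ is nonnegative and nondecreasing over the offered sizes. By Lemma B4, the discount $\Delta(n)=N\bar V(n/N)-P(n)$ is also nonnegative and nondecreasing.

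Apply Lemma B4 and (B5) to each of the finitely many runs of single steps. This gives
$$\Delta(n)\le(h(x)+o(1))a_N\quad\text{whenever }n/N\to\bar F(x),\ x\in R. \tag{B6}$$
In particular, $\Delta(n)\le\Delta(\bar n)\le(h(c)+o(1))a_N$ for all offered $n$.

(i) The size $n^\circ=\min(\lfloor Nt_b\rfloor,\bar n)$ is offered. It is affordable because $P(n^\circ)\le N\bar V(t_b)\le Nb$. Therefore
$$N\phi(b)-\pi_b\le\Delta(n^\circ)+\int_{n^\circ}^{Nt_b}\big(F^{-1}(1-s/N)-c\big)\,ds .$$
If $n^\circ=\lfloor Nt_b\rfloor$, the integral is at most $N\bar V(1/N)\le\sqrt{N\mathbb EX_1^2}$. Otherwise it is at most $(Nt^*-\bar n)(\xi_{\bar n}-c)=O(\log N)$. This proves (i), and it proves (ii) when $\tau_b=c$.

(ii) Let $\tau_b>c$, so that $\bar V(t_b)=b$. We have $n_b\ge\lfloor Nt_b\rfloor$, and affordability gives
$$N\bar V(n_b/N)-N\bar V(t_b)\le\Delta(n_b).$$
Hence $n_b/N\to t_b$. Since $\bar V'(t_b)=\tau_b$, (B6) yields $n_b-Nt_b\le(h(\tau_b)/\tau_b+o(1))a_N$.

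The cutoff $\tau_b$ lies at a positive distance from $c$ and from every $I_j$. So the size $n_b+1$ is offered, at an additional price of $\tau_b+o(1)$, and it is unaffordable. Thus $Nb-P(n_b)=O(1)$. The claim follows from
$$N\phi(b)-\pi_b=Nb-P(n_b)+c(n_b-Nt_b).$$

(iii) We have $e^{-z_N^2/2}\log^2N=N^{-1/2}/\log N$. By Lemma B3 and Lemma B5(ii)–(iii), the latter with $\eta/2$, every step is worth strictly more than its price with probability $1-o(N^{-1/2})$.

On that event the customer buys $n_b$. Off it, the profit is nonnegative. Since $\pi_b\le N\mathbb EX_1$, the expected profit given $b$ is at least $\pi_b-o(\sqrt N)$, uniformly in $b$. Parts (i) and (ii) and the reverse Fatou lemma finish the proof. □

### B.3. Proofs of the main statements

**Proof of Theorem 1.** *Lower bound.* Consider mechanisms, along any subsequence, whose loss is $O(a_N)$. All terms in (3) are nonnegative, so
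$$\frac{\mathbb E[\lambda_bD_N(b)]}{\sqrt N\log N}\to0 .$$
Pass to a further subsequence on which the integrand converges to zero almost surely. There is then a set $A$ of budgets with $G(A)=1$ such that, for $b\in A$, we have $\tau_b\in S$ and $D_N(b)\le\sqrt N\log N$ eventually.

The cutoffs of budgets in $A$ are dense in $S$, and $d$ is continuous. So for $b\in A$, the supremum in Lemma B1 for $\tau=\tau_b$ can be taken over chains of such cutoffs. Apply Lemma B2 with $\beta=1$ to each link of a chain, starting from the fictitious budget $0$. We obtain
$$\liminf_Nr_N(b)\ge L(\tau_b)\qquad\text{for all }b\in A. \tag{B7}$$
By (3), the loss divided by $a_N$ is at least $\mathbb E[\lambda_br_N(b)]$. Fatou's lemma now proves the lower bound, including the case $\Gamma=\infty$.

*Upper bound.* If $b$ is bounded away from zero, then $S$ has a largest element, $(\max S,\bar x)$ is a gap, and $w$ is integrable on $[c,\max S]$. Otherwise (1) holds. In both cases $L$ is bounded, so $\Gamma<\infty$.

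Fix $\epsilon>0$. Retain finitely many gaps, including $(\max S,\bar x)$ if it exists, so that the integral of $w$ over the other gaps is at most $\epsilon$. In each retained gap choose a closed interval $I_j$, with right endpoint $\bar x$ for the gap $(\max S,\bar x)$. Choose them so that the integral of $w$ over the omitted parts of these gaps is at most $\epsilon$. Take $\eta$ so small that its multiples in $h$ total at most $\epsilon$.

Since $d$ increases with the interval, $h\le L+3\epsilon$ on $S$. Lemma B6(iii) gives $\limsup_N\mathrm{Loss}^{\rm BSP}_N/a_N\le\Gamma+3\epsilon$. As $\epsilon$ is arbitrary and $\mathrm{Loss}^{\rm OPT}_N\le\mathrm{Loss}^{\rm BSP}_N$, both limits equal $\Gamma$.

*Rents.* Suppose the loss is $(\Gamma+o(1))a_N$. Every subsequence has a further subsequence on which (B7) holds. Along it, dominated convergence gives $\mathbb E[\lambda_b(L(\tau_b)-r_N(b))^+]\to0$. By (3), we also have $\limsup_N\mathbb E[\lambda_b(r_N(b)-L(\tau_b))]\le0$. Together these prove the last claim. □

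**Proof of Theorem 2.** The expansion is Lemma B4 with $z_N\sqrt N=(1+o(1))a_N$. The bound on the loss is Lemma B6(iii) for the empty family, in which case $h=J$. If $G$ has full support, then $L=J$. □

**Proof of Proposition 1.** *Sufficiency.* From the curve of Theorem 2, keep only the sizes $n_{b_j}$, where $b_j=jb^*/\kappa_N$ and $j=1,\dots,\kappa_N$. On the event of Lemma B3, the customer buys the largest retained size he can afford.

This size is at least $n_{b_j}$, where $b_j$ is $\min(b,b^*)$ rounded down to the grid and $b_0=0$. If $n_{b_j}=\bar n$, as is the case when $b\ge b^*$, nothing is lost. Otherwise $P(n_{b_j})>Nb_j-\ell_1$, so
$$\pi_b-\pi_{b_j}\le P(n_b)-P(n_{b_j})\le Nb^*/\kappa_N+\ell_1 .$$
Since $\ell_1\le N\bar V(1/N)=O(\sqrt N)$, this is $o(a_N)$.

*Necessity.* If the loss is $(\Gamma+o(1))a_N$, then by Theorem 1 the rent term of (3) accounts for all of it to leading order. Hence $\mathbb E[(1-\lambda_b)(Nb-p)]=o(a_N)$.

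On $[b^*/3,2b^*/3]$, both $1-\lambda_b$ and the density of $G$ are bounded away from zero. The payment $p/N$ takes at most $\kappa_N+1$ values, and the average distance from a point of this interval to such a set is at least a constant times $1/(\kappa_N+1)$. Therefore $N/(\kappa_N+1)=o(a_N)$. □

## C. Proofs of Section 5.

**Proof of Theorem 3.** Let $\beta=(1-2\gamma)^+$.

*Lower bound.* Consider mechanisms, along a subsequence, with loss $O(a_N)$. By (3), $D_N(\infty)=O(a_N)$, and the loss is at least $(1-N^{-\gamma})\,r_N(\infty)\,a_N$. Lemma B2, applied to the budgets $0$ and $\infty$ with its parameter equal to one, gives $\liminf_Nr_N(\infty)\ge\sigma(c)$. This suffices when $\beta=0$.

Now let $\beta>0$. By (3), $\int\lambda_bD_N(b)\,dG=O(N^\gamma a_N)$. So along a further subsequence, for $G$-almost every $b$ we eventually have
$$D_N(b)\le N^{1/2+\gamma}\log N=N^{1-\beta/2}\log N .$$
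The chain argument for (B7), now with parameter $\beta$, gives $\liminf_Nr_N(b)\ge\sqrt\beta\,J(\tau_b)$ for almost every $b$.

Since $D_N(b)=o(N)$, Lemma B2 applies once more to the pair $b<\infty$, with parameter one. Hence
$$\liminf_Nr_N(\infty)\ge\sqrt\beta\,J(\tau_b)+d(c,\tau_b).$$
These cutoffs are dense in $[c,\bar x)$, so $\liminf_Nr_N(\infty)\ge\Gamma_\gamma$.

*Upper bound.* Fix $\epsilon>0$. Offer the confidence curve with $z^2=\beta\log N+6\log\log N$. Add the size $n^*=\lfloor Nt^*\rfloor>\bar n$ at the price
$$P(n^*)=N\bar V(n^*/N)-(\Gamma_\gamma+3\epsilon)a_N .$$
Every option yields a nonnegative profit.

Consider first a customer whose budget is drawn from $G$. By Lemma B3, with probability $1-O(N^{-\beta/2})$ he buys either $n^*$ or the largest affordable size on the curve. By Lemma B6(i) and the choice of $P(n^*)$, both yield at least $N\phi(b)-O(a_N)$. These customers therefore contribute $N^{-\gamma}\,O(a_N+N^{1-\beta/2})=o(a_N)$ to the loss.

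For the other customers, choose $c=y_0<\dots<y_k=\bar x$ with $J(y_j)-J(y_{j+1})\le\epsilon$ for all $j$. With probability $1-o(N^{-1/2})$, the following events all hold:

- the event of Lemma B3 with parameter $z_N$;
- the event of Lemma B5(ii) at $c$;
- the events of Lemma B5(iii) for the pairs $(c,y_j)$, with $\eta=\epsilon$.

Let $n\le\bar n$, and choose $j$ with $y_j\le\xi_n\le y_{j+1}$. The first event gives
$$\hat W(y_j)-\hat W(\xi_n)=\int_{y_j}^{\xi_n}(K-N\bar F)\ge-\epsilon z_N\sqrt N .$$
Combine this with the other two events, Lemma B5(i), and $d(c,y_j)\le d(c,\xi_n)$. Uniformly in $n$,
$$\hat V(n^*)-\hat V(n)\ge-\big(d(c,\xi_n)+2\epsilon+o(1)\big)a_N .$$
By Lemma B4, the discount on size $n$ is $(\sqrt\beta\,J(\xi_n)+o(1))a_N$. The surplus from $n^*$ therefore exceeds the surplus from $n$ by at least
$$\big(\Gamma_\gamma-\sqrt\beta\,J(\xi_n)-d(c,\xi_n)+\epsilon-o(1)\big)a_N>0 .$$
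This includes the no-purchase option $n=0$. So these customers buy $n^*$ with probability $1-o(N^{-1/2})$, and the total loss is at most $(\Gamma_\gamma+3\epsilon+o(1))a_N$.

*Comparison of the constants.* If $\beta=0$, the monotonicity of $d$ gives $\Gamma_\gamma=\sigma(c)$. Now let $0<\beta<1$.

For $x<\bar x$, (B1) gives $\sqrt\beta\,J(x)+d(c,x)<J(c)$. At $x=\bar x$ we have $\sigma(c)<J(c)$, because the indicators $1\{X_1>s\}$ are not perfectly correlated. Hence $\Gamma_\gamma<J(c)$.

Finally, expanding the variance of $(X_1-c)^+$ gives
$$\sigma(c)^2-d(c,x)^2\le\sigma(x)^2+2x\,\mathbb E(X_1-x)^+\le J(x)^2+2x\sqrt{\bar F(x)/F(c)}\;J(x).$$
Finite variance implies $x^2\bar F(x)\to0$ as $x\uparrow\bar x$, so the right side is $o(J(x))$. Thus $\sqrt\beta\,J(x)+d(c,x)>\sigma(c)$ for $x$ close to $\bar x$. □
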